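# Minimizing the Probability of Lifetime Ruin under Stochastic Volatility: When Is There an Optimal Strategy?

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual consumes at a constant rate and invests in a stock whose volatility, bounded above and away from zero, is driven by diffusive factors. For two factors, Bayraktar, Hu and Young (2011) state that her minimum probability of lifetime ruin is the Legendre dual of a controller-stopper problem, and that a feedback strategy attains it. We prove the duality for any number of factors, without smoothness. For factors with a constant, nondegenerate diffusion matrix, under smoothness and growth conditions on the coefficients, we prove local $C^{1,1}$ regularity below the safe level. In that setting we also give a necessary and sufficient condition for the existence of polynomially bounded optimal strategies, which are then unique and of feedback form. The condition holds for one factor with the leverage effect, and for two such factors when one is slow enough. It can fail: for each nonzero correlation with the fast factor, there is a smooth volatility function for which no optimal strategy exists from some initial states. Thus, the second half of the earlier theorem is false without further hypotheses.

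## 1. Introduction

A retiree with a defined contribution plan must decide how to invest, and a natural goal is to avoid outliving her savings. An actuary who advises her needs the smallest possible probability of ruin, and also a strategy that achieves it. We ask when such a strategy exists if volatility is random.

Earlier work treats (1) the Black-Scholes market (Young, 2004); (2) random consumption (Bayraktar and Young, 2011); (3) an ambiguous drift (Bayraktar and Zhang, 2015); and (4) volatility driven by a fast and a slow factor (Bayraktar, Hu and Young, 2011). The last paper, hereafter BHY, is our starting point. Its Theorem 3.1 asserts that the minimum probability of ruin is the Legendre dual of a controller-stopper problem, and that the first-order condition yields an optimal strategy. The proof takes the smoothness of the game's value and smooth fit from Bayraktar and Young (2011), where the state is one-dimensional.

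We know of no later work that establishes these properties when factors are present. Bayraktar and Huang (2013) characterize multidimensional controller-stopper games by viscosity solutions. Ferrari and Schütz (2026) prove $C^1$ regularity of a dual stopping problem for utility maximization in a complete factor market. Liang et al. (2026) study goal reaching in incomplete factor markets, and their verification theorem assumes a smooth, strictly concave value function.

In Section 2, we describe the market and two sets of hypotheses. Assumption A covers every model in BHY, with the Brownian filtration. Assumption B adds a constant, nondegenerate diffusion matrix and conditions of smoothness and growth. In Section 3, we prove the duality under Assumption A and identify both free boundaries. The later sections use Assumption B. In Section 4, we prove $C^{1,1}$ regularity. Section 5 contains the main result, Theorem 5.3: polynomially bounded optimal strategies exist exactly when an *effective Sharpe ratio at ruin* has a positive, inverse-polynomial lower bound. In Section 6, we test this criterion.

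We find that the sign of the correlation matters. The criterion holds if the factors are uncorrelated with the stock. It also holds if volatility tends to rise when the stock falls (the leverage effect), provided there is one factor, or two as in BHY with the second slow enough. With the opposite sign, an optimal strategy can fail to exist, however fast the mean reversion and however small the nonzero correlation.

We borrow several devices: randomized stopping (Baxter and Chacon, 1977), the passage from semiconcavity to $C^{1,1}$ bounds (Krylov, 1980), quadratic barriers from the obstacle problem (Caffarelli, 1998), and coupling by reflection (Lindvall and Rogers, 1986). Our estimates of second derivatives by perturbing wealth processes are in the spirit of Kramkov and Sîrbu (2006).

## 2. The Financial Market and the Minimum Probability of Ruin

Let $B=(B^{(1)},\dots,B^{(n)})$ be a standard Brownian motion with its augmented filtration. The riskless rate is $r>0$. The stock and the factor $Y\in\mathbf R^d$ follow
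$$dS_t=S_t\big(\mu\,dt+f(Y_t)\,dB^{(1)}_t\big),\qquad dY_t=b(Y_t)\,dt+\Gamma(Y_t)\,dB_t,\quad Y_0=y,$$
in which $\mu>r$. Write $\theta=(\mu-r)/f$ for the Sharpe ratio, $\underline\theta$ and $\bar\theta$ for its infimum and supremum, and $a$ for the first column of $\Gamma$.

**Assumption A.** The function $f$ is positive, continuous, bounded, and bounded away from zero. The functions $b$ and $\Gamma$ are locally Lipschitz and grow at most linearly.

**Assumption B.** Assumption A holds, and:

- $\Gamma$ is constant, and the matrix $\Sigma$ obtained by placing the row $(1,0,\dots,0)$ above $\Gamma$ has rank $d+1$;
- $f$ and $b$ are $C^2$ with bounded first and second derivatives;
- $y\cdot b(y)\le C(1+|y|)$ for some constant $C$.

The individual consumes at rate $c>0$. We measure wealth in units of the safe level $c/r$, so that $c=r$. If she invests $\pi_t$ in the stock, we call $u_t=f(Y_t)\pi_t$ her exposure. A strategy is a progressively measurable $u$ with $\int_0^tu_s^2\,ds<\infty$ almost surely for all $t$. With $R_t=B^{(1)}_t+\int_0^t\theta(Y_s)\,ds$, wealth follows $dW_t=r(W_t-1)\,dt+u_t\,dR_t$; that is,
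$$e^{-rt}(1-W_t)=1-w-\int_0^te^{-rs}u_s\,dR_s. \tag{2.1}$$
On each finite horizon, let $\mathbf Q$ be the measure whose density is the stochastic exponential of $-\int\theta(Y)\,dB^{(1)}$. Then $R$ is a $\mathbf Q$-Brownian motion.

Let $\tau_0=\inf\{t:W_t\le0\}$. The time of death $\tau_d$ is exponential with parameter $\lambda>0$ and is independent of $B$. The minimum probability of lifetime ruin is
$$\psi(w,y)=\inf_u\mathbf P(\tau_0<\tau_d)=\inf_u\mathbf E\,e^{-\lambda\tau_0},$$
and we put $U=1-\psi$. Terms discounted at an infinite time are zero. Note that $\psi=0$ for $w\ge1$. Let $\tau_*$ be the exit time of $W$ from $(0,1)$. A strategy is *stopped* if it vanishes after $\tau_*$; stopping a strategy never raises its cost.

For stopping times $\sigma_1\le\sigma_2\le\tau_0$, and any wealth process started at $\sigma_1$, dynamic programming gives
$$e^{-\lambda\sigma_1}\psi(W_{\sigma_1},Y_{\sigma_1})\le\mathbf E\big[e^{-\lambda\sigma_2}\psi(W_{\sigma_2},Y_{\sigma_2})\,\big|\,\mathcal F_{\sigma_1}\big]. \tag{2.2}$$
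The argument is that of Bouchard and Touzi (2011). The cost of a fixed $u$ is upper semicontinuous in $(w,y)$, and hence so is $\psi$. Given a bounded continuous $v>\psi$, cover the state space by countably many open sets, on each of which one strategy costs less than $v$. Paste these strategies at $\sigma_2$ and let $v\downarrow\psi$. This proves (2.2) for $\sigma_1=0$, and conditioning gives the general case. In particular,
$$\psi(w,y)\le\mathbf E\big[e^{-\lambda\sigma}\psi(W_\sigma,Y_\sigma)\big]\le\mathbf E\,e^{-\lambda\tau_0}\qquad\text{for }\sigma\le\tau_0. \tag{2.3}$$

Let $\nabla$ act on $y$, let $\mathcal L=b\cdot\nabla+\frac12\operatorname{tr}(\Gamma\Gamma^\top\nabla^2)$, and define
$$\mathcal D^uv=-\lambda v+r(w-1)v_w+\mathcal Lv+u\,(\theta v_w+a\cdot\nabla v_w)+\tfrac12u^2v_{ww}.$$

**Lemma 2.1.** *Under Assumption A, let $\mathcal O\subset(0,1)\times\mathbf R^d$ be bounded and open, and let $v\in C^2(\bar{\mathcal O})$ satisfy $v\le\psi$ on $\partial\mathcal O$. If $\mathcal D^uv\ge0$ in $\mathcal O$ for all $u$, then $v\le\psi$ in $\mathcal O$. It suffices to consider $|u|\le M$ if every point of $\mathcal O$ admits an optimal strategy bounded by $M$ until the state leaves $\mathcal O$.*

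*Proof.* Let $\sigma$ be the exit time. Itô's formula, localization and (2.3) give $v(w,y)\le\mathbf E[e^{-\lambda\sigma}v(W_\sigma,Y_\sigma)]\le\mathbf Ee^{-\lambda\tau_0}$. Minimize over strategies. $\square$

For $\vartheta>0$, let $p(\vartheta)$ be the root in $(1,\infty)$ of $rp-\lambda=\frac{\vartheta^2}{2}\frac{p}{p-1}$. This is the exponent in Young (2004). Put $\underline p=p(\underline\theta)$, $\bar p=p(\bar\theta)$, and $c_0=r-\lambda/\underline p>0$.

**Lemma 2.2.** *Under Assumption A, $(1-w)^{\bar p}\le\psi(w,y)\le(1-w)^{\underline p}$ for $0\le w\le1$, and $\psi(\cdot,y)$ is convex on $[0,\infty)$.*

*Proof.* We have $\mathcal D^u(1-w)^{\bar p}\ge0$ for all $u$, and $\mathcal D^u(1-w)^{\underline p}\le0$ for $u=\underline\theta(1-w)/(\underline p-1)$. Itô's formula gives the bounds.

Let $0<w_1<w_2<1$ and $\alpha\in(0,1)$. For small $t$, choose an event $E=\{R_t\le z\sqrt t\}$ with $\mathbf Q(E)=\alpha$. By (2.1), some strategy starting from $\alpha w_1+(1-\alpha)w_2$ has
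$$e^{-rs}(1-W_s)=1-w_2+(w_2-w_1)\,\mathbf Q(E\,|\,\mathcal F_s),\qquad s\le t,$$
and it is not ruined by time $t$. As $t\to0$, $\mathbf P(E)\to\alpha$. Thus, (2.3) and upper semicontinuity give convexity on $(0,1)$. The bounds extend it to $[0,\infty)$. $\square$

Define the marginal value of wealth at ruin, and the gap between $\psi$ and its tangent there, by
$$q(y)=-\psi_w(0+,y),\qquad G(w,y)=q(y)w-U(w,y)\ge0.$$
Then $1<\underline p\le q\le\bar p$. We will often use that $rz-\lambda\ge c_0z$ for $z\ge\underline p$.

## 3. The Controller-Stopper Problem and Its Legendre Dual

As in BHY, consider
$$dX_t=-(r-\lambda)X_t\,dt-\theta(Y_t)X_t\,dB^{(1)}_t+\sum_{j\ge2}\gamma^{(j)}_t\,dB^{(j)}_t,\qquad X_0=x>0.$$
Following Bayraktar and Young (2011), we admit the progressively measurable $\gamma$ for which $X\ge0$ and $\mathbf E\int_0^t|\gamma_s|^2ds<\infty$ for all $t$. They form a convex set, and for each of them $e^{(r-\lambda)t}X_t$ is a martingale. For a stopping time $\tau\le\infty$, put
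$$H(\tau,\gamma)=\mathbf E\Big[\int_0^\tau re^{-\lambda t}X_t\,dt+e^{-\lambda\tau}\min(X_\tau,1)\Big],\qquad\hat\psi(x,y)=\inf_\tau\sup_\gamma H(\tau,\gamma),$$
and set $\hat\psi(0,y)=0$.

**Theorem 3.1.** *Under Assumption A, the game has a value, and*
$$\hat\psi(x,y)=\sup_\gamma\inf_\tau H(\tau,\gamma)=\min_{0\le w\le1}\big(\psi(w,y)+wx\big).$$
*Hence, $\psi(w,y)=\max_{x\ge0}(\hat\psi(x,y)-wx)$ for $0\le w\le1$. The continuation region $\{\hat\psi<\min(x,1)\}$ is $\{0<x<q(y)\}$.*

*Proof.* For any strategy, $e^{-\lambda t}X_tW_t+\int_0^tre^{-\lambda s}X_s\,ds$ is a nonnegative local martingale up to $\tau_0$. Thus, $H(\tau_0,\gamma)\le wx+\mathbf Ee^{-\lambda\tau_0}$, and $\hat\psi\le\min_w(\psi+wx)$.

For the converse, let $\mathcal K$ be the set of adapted, right-continuous, nonincreasing processes $\zeta$ with values in $[0,1]$, and put
$$F(\zeta,\gamma)=1+\mathbf E\int_0^\infty e^{-\lambda t}\zeta_t(rX_t-\lambda)\,dt.$$
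Given $\tau$, let $\tau'=\tau$ if $X_\tau\ge1$, and $\tau'=\infty$ otherwise. The martingale property gives $H(\tau,\gamma)=F(\mathbf 1_{[0,\tau')},\gamma)$.

The set $\mathcal K$ is convex, closed and bounded in $L^2(e^{-t}dt\otimes\mathbf P)$, so it is weakly compact. The function $F$ is affine in each argument. It is norm continuous in $\zeta$, and therefore weakly lower semicontinuous. The minimax theorem of Fan (1953) gives a $\zeta\in\mathcal K$ with
$$\sup_\gamma\inf_\tau H\ge\sup_\gamma F(\zeta,\gamma)=1-\mathbf E\int_0^\infty\lambda e^{-\lambda t}\zeta_t\,dt+wx,$$
in which $w=x^{-1}\sup_\gamma\mathbf E\int_0^\infty re^{-\lambda t}\zeta_tX_t\,dt\in[0,1]$. It remains to show that
$$\mathbf E\int_0^\infty\lambda e^{-\lambda t}\zeta_t\,dt\le U(w,y). \tag{3.1}$$

Let $t_k=k\Delta$, let $T$ be a multiple of $\Delta$, and let $\zeta'=\zeta_{t_k}$ on $[t_k,t_{k+1})$. Then $\zeta'\ge\zeta$ and $\int_0^T(\zeta'-\zeta)\,dt\le\Delta$. The density of any equivalent local martingale measure on $\mathcal F_T$ is an $L^1$ limit of densities $e^{(r-\lambda)T}X_T/x$ with $\gamma/X$ bounded. Hence, the bounded claim $\xi=\int_0^Tre^{-rt}\zeta'_t\,dt$ has expectation at most $w+r\Delta$ under every such measure.

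By the superhedging theorem (El Karoui and Quenez, 1995), some $\tilde u$ satisfies $w+r\Delta+\int_0^te^{-rs}\tilde u_s\,dR_s\ge\mathbf E^{\mathbf Q}[\xi\,|\,\mathcal F_t]$ for $t\le T$. Therefore, the solution of
$$d\tilde W_t=r(\tilde W_t-\zeta'_t)\,dt+\tilde u_t\,dR_t,\qquad\tilde W_0=w+2r\Delta,$$
is positive on $[0,T]$.

Put $P_k=\zeta_{t_k}U(\tilde W_{t_k}/\zeta_{t_k},Y_{t_k})$, with $P_k=0$ if $\zeta_{t_k}=0$. When $\zeta_{t_k}>0$, the process $\tilde W/\zeta_{t_k}$ is a positive wealth process on $[t_k,t_{k+1}]$. Also, $z\mapsto zU(\tilde w/z,y)$ is nondecreasing, because $U$ is concave and vanishes at zero. Thus, (2.2) gives
$$P_k\ge(1-e^{-\lambda\Delta})\zeta_{t_k}+e^{-\lambda\Delta}\,\mathbf E[P_{k+1}\,|\,\mathcal F_{t_k}].$$
By iterating, $U(w+2r\Delta,y)\ge P_0\ge\mathbf E\int_0^T\lambda e^{-\lambda t}\zeta_t\,dt$. Let $T\to\infty$ and $\Delta\to0$ to obtain (3.1).

The inversion formula follows from the convexity of $\psi$. Finally, $\hat\psi=1$ exactly when $x\ge q(y)$, and $\hat\psi<x$ for all $x>0$ because $\psi\le(1-w)^{\underline p}$ with $\underline p>1$. $\square$

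## 4. Regularity of the Minimum Probability of Ruin

A *weight* is a function $K(y)=C(1+|y|)^N$ with $C\ge1$ and $N\ge0$. Weights $K$ and constants $C$ may change from line to line. Under Assumption B, $(\mathcal L-\lambda)(1+|y|^2)^N$ is bounded above. Hence, for each weight $K$ there is a weight $K'$ such that
$$\mathbf E\big[e^{-\lambda\sigma}K(Y_\sigma)\big]\le K'(y)\quad\text{for all stopping times }\sigma. \tag{4.1}$$
Let $\Sigma^+=\Sigma^\top(\Sigma\Sigma^\top)^{-1}$, let $Db$ be the Jacobian of $b$, and define the seminorm
$$\Lambda(h)=\sqrt{2/\lambda}\;\sup_y\big|\Sigma^+\big(\nabla\theta(y)\cdot h,\;Db(y)h\big)\big|,\qquad h\in\mathbf R^d.$$

**Theorem 4.1.** *Under Assumption B, the following hold.*

(i) *$|\log U(w,y+h)-\log U(w,y)|\le\Lambda(h)$ for $w>0$, and the same bound holds for $\log q$.*

(ii) *$G(w,y)\le K(y)w^2$ for some weight $K$.*

(iii) *For each $\bar w<1$, $\psi$ is locally $C^{1,1}$ on $[0,\bar w]\times\mathbf R^d$, with second derivatives bounded by a weight. Almost everywhere, $\mathcal D^u\psi\ge0$ for all $u$.*

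*Proof.* (i) Put
$$k^h(y)=\Sigma^+\big(\theta(y+h)-\theta(y),\;b(y+h)-b(y)\big),$$
so that $|k^h|^2\le\lambda\Lambda(h)^2/2$. Let $\mathcal E^h$ be the stochastic exponential of $\int k^h(Y)\cdot dB$. On each finite horizon, $B^h=B-\int k^h(Y)\,dt$ is a Brownian motion under the measure with density $\mathcal E^h$, and
$$d(R,Y+h)=(\theta,b)(Y+h)\,dt+\Sigma\,dB^h.$$
By strong uniqueness, $Y$ is adapted to $B^h$, so $B^h$ and $B$ generate the same filtration. Thus, a wealth process available from $(w,y)$ is, under the new measure, available from $(w,y+h)$. Apply (2.3) at $\sigma\wedge T$ and let $T\to\infty$:
$$\psi(w,y+h)\le\mathbf E\big[e^{-\lambda\sigma}\mathcal E^h_\sigma\,\psi(W_\sigma,Y_\sigma+h)\big]\qquad\text{for }\sigma\le\tau_0. \tag{4.2}$$

Let $\|\cdot\|$ be the norm of $L^2(\lambda e^{-\lambda t}dt\otimes\mathbf P)$, let $\mathcal E=\mathcal E^h_{t\wedge\tau_0}$, and put $j=\|\mathbf 1_{\{t<\tau_0\}}\|^2=1-\mathbf Ee^{-\lambda\tau_0}$. With $\sigma=\tau_0$, (4.2) reads $U(w,y+h)\ge\|\mathbf 1_{\{t<\tau_0\}}\sqrt{\mathcal E}\|^2$. Moreover,
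$$\mathbf E(\sqrt{\mathcal E}-1)^2=2\,\mathbf E(1-\sqrt{\mathcal E})\le-\mathbf E\log\mathcal E\le\tfrac\lambda4\Lambda(h)^2\,\mathbf E[t\wedge\tau_0],$$
so $\|\sqrt{\mathcal E}-1\|^2\le\Lambda(h)^2j/4$. By the triangle inequality and optimization over strategies,
$$\sqrt{U(w,y+h)}\ge\big(1-\Lambda(h)/2\big)\sqrt{U(w,y)}.$$
Subdividing $h$ and using symmetry gives the bound for $U$. Letting $w\downarrow0$ gives it for $q$. In particular, for a constant $C_1$,
$$|U(w,y)-U(w,y')|\le C_1w|y-y'|. \tag{4.3}$$

(ii) Fix $y_0$ and put $q_0=q(y_0)$. On the box $(0,w_1)\times\{|y-y_0|<Lw_1\}$, consider
$$v=1-(q_0-w_1)w+Aw^2-\beta|y-y_0|^2.$$
Choose $A,\beta>0$ with $\bar\theta^2\bar p^2/(4A)+\beta\operatorname{tr}\Gamma\Gamma^\top\le c_0/2$, and then $L$ with $\beta L^2\ge1+A+C_1L$. As $w_1(1+|y_0|)\to0$,
$$\inf_u\mathcal D^uv\ge rq_0-\lambda-c_0/2-o(1)$$
uniformly on the box. So there is a constant $c'>0$ such that $\mathcal D^uv\ge0$ whenever $w_1\le c'/(1+|y_0|)$.

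By (4.3), $\psi(w,y)\ge1-q_0w+G(w,y_0)-C_1Lw_1^2$ on the box. Hence, $v\le\psi$ where $|y-y_0|=Lw_1$, and clearly also where $w=0$. If $G(w_1,y_0)\ge\beta L^2w_1^2$, the same holds where $w=w_1$. Lemma 2.1 then gives $U(w,y_0)\le(q_0-w_1)w$, contradicting the definition of $q_0$. Thus, $G(w,y_0)\le\beta L^2w^2$ for $w\le c'/(1+|y_0|)$. For larger $w$, use $G\le\bar pw$.

(iii) We have $|k^h|\le C|h|$ and $|k^h+k^{-h}|\le C|h|^2$. Also,
$$\mathcal E^h+\mathcal E^{-h}-2=\int\big[(\mathcal E^h-1)k^h+(\mathcal E^{-h}-1)k^{-h}+k^h+k^{-h}\big]\cdot dB.$$
By Itô's isometry, the $L^2(\mathbf P)$ norms of $\mathcal E^h_t-1$ and $\mathcal E^h_t+\mathcal E^{-h}_t-2$ are at most $C(1+t)e^{C|h|^2t}$ times $|h|$ and $|h|^2$, respectively. Any martingale $N$ satisfies $\mathbf E[e^{-\lambda\sigma}|N_\sigma|]\le\int_0^\infty\lambda e^{-\lambda t}\mathbf E|N_t|\,dt$. Thus, for small $|h|$ and all $\sigma$,
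$$\mathbf E\big[e^{-\lambda\sigma}|\mathcal E^h_\sigma-1|\big]\le C|h|,\qquad\mathbf E\big[e^{-\lambda\sigma}|\mathcal E^h_\sigma+\mathcal E^{-h}_\sigma-2|\big]\le C|h|^2. \tag{4.4}$$

Take an $\eta$-optimal wealth process $W$ from $(w,y)$, with $0<w<1$, and a small $s\ge0$. By (2.1), $W^\pm=1-(1\pm s)(1-W)$ are wealth processes. At the ruin time $\sigma$ of $W^+$, we have $W_\sigma=z:=s/(1+s)$ and $W^-_\sigma=2z$. By (4.2) and (2.3),
$$\psi(W_0^+,y+h)+\psi(W_0^-,y-h)-2\psi(w,y)\le2\eta+\mathbf E[e^{-\lambda\sigma}\Xi],$$
in which
$$\begin{aligned}\Xi={}&(\mathcal E^h_\sigma+\mathcal E^{-h}_\sigma-2)-(\mathcal E^{-h}_\sigma-1)\,U(2z,Y_\sigma-h)\\&+\big[U(2z,Y_\sigma)-U(2z,Y_\sigma-h)\big]+\big[G(2z,Y_\sigma)-2G(z,Y_\sigma)\big].\end{aligned}$$
By (4.4), (4.3), part (ii) and (4.1), the expectation is at most $K(y)(s^2+|h|^2)$. Let $\eta\to0$. It follows that, on $(0,\bar w)\times\mathbf R^d$, the distribution $K(y)I-D^2\psi$ is a nonnegative matrix-valued measure for some weight $K$. Here, $D^2\psi$ is the Hessian in $(w,y)$.

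For each constant $u$, (2.3) gives $\mathcal D^u\psi\ge0$ in the viscosity sense. For a linear operator with constant second-order and locally Lipschitz lower-order coefficients, this implies the same inequality in distributions (Ishii, 1995). Since $\psi$ is Lipschitz, the choice $u=0$ bounds $\operatorname{tr}(\Gamma\Gamma^\top\nabla^2\psi)$ below by minus a weight. Also, $\psi_{ww}\ge0$, and $\Gamma\Gamma^\top$ is positive definite. Hence, the trace of the nonnegative measure $KI-D^2\psi$ is bounded by a weight, and so are all its entries. Both assertions follow. $\square$

## 5. The Optimal Investment Strategy

Assumption B is in force. By Theorem 4.1, the *effective Sharpe ratio at ruin*
$$\kappa(y)=\theta(y)+a\cdot\nabla\log q(y)$$
is defined almost everywhere. Near ruin, the survival probability is about $q(Y)W$, and one unit of exposure adds $q\kappa$ to the drift of this product. More precisely, for a $C^2$ function $\varphi$ of $y$,
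$$\mathcal D^u(1-w\varphi)=r\varphi-\lambda-u(\theta\varphi+a\cdot\nabla\varphi)+w\big((\lambda-r)\varphi-\mathcal L\varphi\big). \tag{5.1}$$

### 5.1. When No Strategy Is Optimal

**Lemma 5.1.** *Suppose that, on the ball $\mathcal B=\{|y-y_0|\le\ell\}$, a $C^2$ function $\varphi$ satisfies $\varphi\ge q$ and $\theta\varphi+a\cdot\nabla\varphi=0$. Suppose that $\eta,w_1\in(0,1)$ and $\beta>0$ satisfy $(1-\eta)\varphi(y_0)<q(y_0)$ and, on $\mathcal B$,*
$$\eta r\varphi+w_1\big|(\lambda-r)\varphi-\mathcal L\varphi\big|+\beta\big|\mathcal L|y-y_0|^2\big|\le c_0\varphi,\qquad\eta w_1\varphi\le\beta\ell^2. \tag{5.2}$$
*Then $U(w_1,y_1)>(1-\eta)w_1\varphi(y_1)$ for some $y_1\in\mathcal B$.*

*Proof.* Let $v=1-(1-\eta)w\varphi-\beta|y-y_0|^2$ on $[0,w_1]\times\mathcal B$. By (5.1) and the first inequality in (5.2), $\mathcal D^uv\ge0$ for all $u$. By the second, $v\le1-wq\le\psi$ where $|y-y_0|=\ell$. Also, $v\le\psi$ where $w=0$. If the conclusion fails, then $v\le\psi$ where $w=w_1$. Lemma 2.1 then gives $q(y_0)\le(1-\eta)\varphi(y_0)$, a contradiction. $\square$

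**Theorem 5.2.** *Under Assumption B, suppose that $\kappa<0$ on a set of positive measure. Then there are $y_0$ and $w_1>0$ such that $\psi(\cdot,y_0)$ is affine on $[0,w_1]$, and no strategy is optimal from $(w,y_0)$ for any $0<w<w_1$. Smooth fit also fails: $\hat\psi_x(q(y_0)-,y_0)\ge w_1$.*

*Proof.* Necessarily $a\ne0$. Write $y=y'+sa$ with $y'\perp a$, and put
$$I(y)=\int_0^s\theta(y'+s'a)\,ds',\qquad\Theta=\log q+I.$$
Then $\partial_s\Theta=\kappa$. On some line $y'=y'_*$, therefore, $\Theta(s_2)>\Theta(s_3)$ for some $s_2<s_3$. Because $q$ is bounded and $\theta\ge\underline\theta>0$, there is also an $s_1<s_2$ with $\Theta(s_1)<\Theta(s_2)$.

For large $A$, the function $\Theta-A|y'-y'_*|^2$ thus attains its maximum $\Theta_0$ over $\{s_1\le s\le s_3,\ |y'-y'_*|\le1\}$ at an interior point $y_0$. On a ball about $y_0$, the function
$$\varphi=\exp\big(\Theta_0+A|y'-y'_*|^2-I\big)$$
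satisfies $\varphi\ge q$, $\varphi(y_0)=q(y_0)$, and $\theta\varphi+a\cdot\nabla\varphi=0$.

Fix $w_1$ and $\beta$ so small that their two terms in the first inequality of (5.2) total at most $c_0\varphi/2$ on this ball. For every smaller radius $\ell$, Lemma 5.1 applies for all small $\eta$. Let $\eta\to0$ and then $\ell\to0$ to obtain $U(w_1,y_0)\ge w_1q(y_0)$. By concavity, $U(w,y_0)=wq(y_0)$ on $[0,w_1]$. Theorem 3.1 now gives the failure of smooth fit.

On the box formed by $(0,w_1)$ and the ball, $v=1-w\varphi$ satisfies $v\le\psi$ and, by (5.1), $\mathcal D^uv\ge c_0/2$ for all $u$. Take any strategy from $(w,y_0)$, and let $\sigma>0$ be its exit time from the box. Then
$$\mathbf Ee^{-\lambda\tau_0}\ge\mathbf E\big[e^{-\lambda\sigma}v(W_\sigma,Y_\sigma)\big]\ge v(w,y_0)+\frac{c_0}2\,\mathbf E\int_0^\sigma e^{-\lambda t}dt>\psi(w,y_0).\qquad\square$$

At such a state, the individual would like an instantaneous fair bet between $0$ and $w_1$. She can approximate it by trading, but every approximation takes time, during which she must consume.

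### 5.2. A Necessary and Sufficient Condition

**Theorem 5.3.** *Under Assumption B, the following are equivalent.*

(a) *$\kappa\ge1/K$ almost everywhere, for some weight $K$.*

(b) *For each $\bar w<1$, there is a weight $K$ with $\psi_{ww}\ge1/K$ almost everywhere on $(0,\bar w)\times\mathbf R^d$.*

(c) *Every initial state admits an optimal strategy. Moreover, for each $\bar w<1$, these strategies satisfy $|\pi_t|\le K(Y_t)$ for almost all $(t,\omega)$ with $t<\tau_0$ and $W_t\le\bar w$, with a weight $K$ that does not depend on the initial state.*

*In this case, the optimal strategy is unique up to $\tau_*$. For almost all $(t,\omega)$ with $t<\tau_*$, it equals $\pi^*(W^*_t,Y_t)$, in which $W^*$ is the optimal wealth,*
$$\pi^*(w,y)=-\frac{\mu-r}{f^2(y)}\,\frac{\psi_w}{\psi_{ww}}-\frac{a\cdot\nabla\psi_w}{f(y)\,\psi_{ww}} \tag{5.3}$$
*where $\psi_w$ is differentiable, and $\pi^*=0$ on the remaining Lebesgue null set.*

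*Proof.* Define the midpoint gap
$$J(w,w',y)=\tfrac12\psi(w,y)+\tfrac12\psi(w',y)-\psi\big(\tfrac{w+w'}2,y\big)\ge0.$$

*Step 1: (a) gives strict convexity at ruin.* The quadratic $u\mapsto\mathcal D^u\psi$ is nonnegative. Hence, almost everywhere on $(0,\frac12)\times\mathbf R^d$,
$$(\theta U_w+a\cdot\nabla U_w)^2\le2\psi_{ww}\,\mathcal D^0\psi\le K\psi_{ww}.$$
Let $0<w\le\frac14$ and $\Delta=G(2w,y)$. Take square roots, integrate over $(0,w)$, and use the Cauchy-Schwarz inequality and $wG_w(w,y)\le\Delta$. This gives
$$|\theta U+a\cdot\nabla U|(w,y)\le\sqrt{K\Delta},$$
for almost all $y$ and then, by continuity, for all $y$. Since $U\ge qw-\Delta$, Taylor's formula gives, for $0<s\le1$,
$$U(w,y-sa)\ge\big(1+s\theta(y)\big)q(y)w-K(\Delta+s^2).$$

On the other hand, integrate (a) along almost every line parallel to $a$, and extend by continuity. For some weight $K_0$,
$$q(y-sa)\le q(y)\big(1+s\theta(y)-s/K_0+Cs^2\big).$$
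Because $U(w,y-sa)\le q(y-sa)w$, the last two displays give $sw/K_0\le K(\Delta+s^2)$. The choice $s=w/(2KK_0)$ yields $\Delta\ge w^2/(2KK_0)^2$. As $G$ is nondecreasing in $w$, this and Theorem 4.1(ii) give, with a new weight,
$$w^2/K\le G(w,y)\le Kw^2,\qquad0\le w\le1.$$

The function $j(t)=tG(w,y)-G(tw,y)$ is concave on $[0,1]$ and vanishes at both ends. Thus, $J(0,w,y)=j(\frac12)\ge\frac12j(t)$ for every $t$. Taking $t=1/(2K^2)$ and renaming the weight,
$$J(0,w,y)\ge w^2/K(y),\qquad0\le w\le1. \tag{5.4}$$

*Step 2: (a) implies (b).* Let $W^1$ and $W^2$ come from stopped $\eta$-optimal strategies with initial wealths $0<w^1<w^2<1$. Let $\sigma$ be the first time that $W^1=0$ or $W^1=W^2$, and put $V=W^2_\sigma-W^1_\sigma$. Apply (2.3) to $W^1$, $W^2$ and their average. By (5.4),
$$J(w^1,w^2,y)+\eta\ge\mathbf E\big[e^{-\lambda\sigma}J(W^1_\sigma,W^2_\sigma,Y_\sigma)\big]\ge\mathbf E\big[e^{-\lambda\sigma}V^2/K(Y_\sigma)\big].$$
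Also by (2.3),
$$\psi(w^1,y)-\psi(w^2,y)-\eta\le\bar p\;\mathbf E\big[e^{-\lambda\sigma}V\big].$$
Use the Cauchy-Schwarz inequality and (4.1), and let $\eta\to0$:
$$\big(\psi(w^1,y)-\psi(w^2,y)\big)^2\le K(y)\,J(w^1,w^2,y).$$
Hence, $\psi_{ww}\ge\psi_w^2/K$ almost everywhere. By Lemma 2.2, $-\psi_w\ge\psi/(1-w)\ge(1-w)^{\bar p-1}$, and (b) follows.

*Step 3: (b) gives existence and uniqueness.* By continuity of $\psi_w$, (b) makes $\psi(\cdot,y)$ strictly convex on $[0,1]$ for every $y$. Thus, $J$ is continuous, and it is positive for distinct $w,w'\in[0,1]$.

Fix $w\in(0,1)$. Let $u^m$ be a minimizing sequence of stopped strategies, with wealths $W^m$ and ruin times $\tau^m$. Fix $T$, and put $\sigma=\tau^m\wedge\tau^l\wedge T$. As in Step 2, $\mathbf E[e^{-\lambda\sigma}J(W^m_\sigma,W^l_\sigma,Y_\sigma)]\to0$ as $m,l\to\infty$. Since $\sup_{t\le T}|Y_t|<\infty$, it follows that $W^m_\sigma-W^l_\sigma\to0$ in probability.

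The processes $M^m_t=e^{-rt}(1-W^m_t)$ are $\mathbf Q$-martingales with $0\le M^m_t\le e^{-r(t\wedge\tau^m)}$. If $\sigma=\tau^m$, then $M^m_T=e^{-r\sigma}\ge M^l_T$, and symmetrically if $\sigma=\tau^l$. So $M^m_T-M^l_T$ has a sign that is known at time $\sigma$, and
$$\mathbf E^{\mathbf Q}|M^m_T-M^l_T|=\mathbf E^{\mathbf Q}|M^m_\sigma-M^l_\sigma|\to0.$$
By boundedness and Itô's isometry, $u^m$ converges in $L^2([0,T]\times\Omega,\,dt\otimes\mathbf Q)$, for every $T$, to a strategy $u^*$. The wealths converge to $W^*$ locally uniformly in probability.

For $k>1/w$, let $\sigma_k=k\wedge\inf\{t:W^*_t\le1/k\}$. Then $\mathbf P(\tau^m\le\sigma_k)\to0$. The right inequality of (2.3), at $\sigma_k\wedge\tau^m$, gives in the limit
$$\mathbf E\big[e^{-\lambda\sigma_k}\psi(W^*_{\sigma_k},Y_{\sigma_k})\big]\le\psi(w,y).$$
Letting $k\to\infty$ shows that $u^*$ is optimal. Two stopped optimal strategies, listed alternately, form a minimizing sequence, so they coincide.

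*Step 4: (b) gives (5.3) and (c).* Put $Z_t=e^{(r-\lambda)t}\psi_w(W^*_t,Y_t)$. Let $\sigma$ be any stopping time up to which $(t,W^*,Y,R)$ stays in a compact subset of $[0,\infty)\times(0,1)\times\mathbf R^{d+1}$. For $N=1$ or $N=R$, the process $W^*_t+\eta e^{rt}N_t$ is a wealth process. For small $|\eta|$, (2.3) gives
$$\psi(w+\eta N_0,y)\le\mathbf E\big[e^{-\lambda\sigma}\psi(W^*_\sigma+\eta e^{r\sigma}N_\sigma,Y_\sigma)\big],$$
with equality at $\eta=0$. Differentiating yields $\mathbf E[Z_\sigma N_\sigma]=Z_0N_0$. Hence, $Z$ and $ZR$ are local martingales on $[0,\tau_*)$, and the $dB^{(1)}$ coefficient of $Z$ is $-\theta Z$.

We compute this coefficient a second way. Let $\Xi$ be an Itô process with diffusion coefficient $\varsigma$. After localization, Lebesgue's differentiation theorem shows that, for almost every $t$,
$$s^{-1/2}\big(\Xi_{t+s}-\Xi_t-\varsigma_t(B_{t+s}-B_t)\big)\to0\quad\text{in probability as }s\downarrow0.$$
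Apply this to $Z$ and to $(W^*,Y)$. On the $\mathcal F_t$-measurable event that $\psi_w$ is differentiable at $(W^*_t,Y_t)$, expand $\psi_w$ to first order. Since $s^{-1/2}(B_{t+s}-B_t)$ is standard normal and independent of $\mathcal F_t$, the coefficients must agree:
$$u^*_t\psi_{ww}+a\cdot\nabla\psi_w=-\theta\psi_w.$$
At such points, (b) and Theorem 4.1 give $\psi_{ww}\ge1/K$ and $|\nabla\psi_w|\le K$ for $w\le\bar w$. This proves (5.3) and the bound in (c) there.

The other points form a Lebesgue null set. By Krylov's estimate (Krylov, 1980, Section 2.2), an Itô process spends zero time in such a set while its diffusion matrix is nonsingular. Since $\Sigma$ has full rank, the diffusion matrix of $(W^*,Y)$ is nonsingular whenever $u^*_t\ne0$. Thus, $u^*_t=0$ for almost all $(t,\omega)$ at which the state lies in the null set.

*Step 5: (c) implies (a).* By Theorem 5.2, $\kappa\ge0$ almost everywhere. Let $q$ be differentiable at $y_0$, with affine approximation $\varphi$. Let $M$ be the bound that (c) gives for $|u|$ on $\{w\le\frac12,\ |y-y_0|\le1\}$. It is at most a weight evaluated at $y_0$, so it suffices to prove that $M|\kappa(y_0)|\ge c_0$.

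Suppose not. On $(0,\ell)\times\{|y-y_0|<\ell\}$, put
$$v=1-w\varphi+\beta\big(\ell w-2w^2-|y-y_0|^2\big).$$
By (5.1), $\mathcal D^u(1-w\varphi)\ge q(y_0)\big(c_0-M|\kappa(y_0)|\big)>0$ at $(0,y_0)$, for $|u|\le M$. So we can fix a small $\beta>0$ such that, for all small $\ell$, $\mathcal D^uv\ge0$ on the box for $|u|\le M$.

Where $w=0$, we have $v\le\psi$. On the rest of the boundary, $v\le1-w\varphi-\frac78\beta\ell^2$, while $\psi\ge1-wq\ge1-w\varphi-o(\ell^2)$. For small $\ell$, Lemma 2.1 therefore gives $v\le\psi$. Comparing slopes at $(0,y_0)$ yields $q(y_0)\le q(y_0)-\beta\ell$, a contradiction. $\square$

**Remark 5.4.** We do not claim that $\psi$ is $C^2$, or that $W^*$ is the only solution of the closed-loop equation. If $\kappa\ge0$ almost everywhere but (a) fails, then (c) fails. We do not determine whether optimal strategies without its bound exist in that case.

## 6. The Role of Correlation

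### 6.1. The Leverage Effect

The *leverage effect* holds if $a\cdot\nabla f\le0$, that is, if the stock and its volatility have nonpositive instantaneous covariance. Equivalently, $a\cdot\nabla\theta\ge0$. A higher Sharpe ratio hurts a short position, so one cannot compare two initial factor values by using the same strategy for both. We reflect the noise whenever the position is short.

**Lemma 6.1.** *Under Assumption B, let $\mathbf e=\iota a$ with $\iota\in\{-1,1\}$, and suppose that $\mathbf e\cdot\nabla\theta\ge0$. Suppose that a bounded continuous function $\alpha$ and a constant $\beta\in[0,\underline\theta]$ satisfy*
$$\Lambda\big(Db(y)\mathbf e+\alpha(y)\mathbf e\big)\le\beta\alpha(y)\quad\text{for all }y. \tag{6.1}$$
*Then $U(w,y)\le e^{\beta s}U(w,y+s\mathbf e)$ for all $s\ge0$.*

*Proof.* Take any strategy from $(w,y)$, with $0<w<1$, and put $I_t=\mathbf 1_{\{u_t<0\}}$. Let $s_t$ solve
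$$ds_t=-2\iota I_t\,dB^{(1)}_t-(A_t+2\beta I_t)\,dt,\qquad s_0=s,\qquad A_t=\int_0^{s_t}\alpha(Y_t+s'\mathbf e)\,ds'.$$
Put $Y'_t=Y_t+s_t\mathbf e$ and $\sigma=\tau_*\wedge\inf\{t:s_t=0\}$. Let $B'$ be the Brownian motion obtained from $B$ by replacing $B^{(1)}$ with $\int(1-2I)\,dB^{(1)}$. Then
$$dW=\big(r(W-1)+u\theta(Y)\big)dt+|u|\,dB'^{(1)},\qquad dY'=\big(b(Y')-h_t-2\beta I\mathbf e\big)dt+\Gamma\,dB',$$
in which $h_t=b(Y')-b(Y)+A_t\mathbf e$. Before $\sigma$, (6.1) gives $\Lambda(h_t)\le\beta A_t$, so $|h_t\cdot\nabla U|\le\beta A_tU$ by Theorem 4.1(i). Also, $u\theta(Y)-|u|\theta(Y')\le-2I|u|\underline\theta$.

Consider
$$\Phi_t=e^{-\lambda t+\beta s_t}U(W_t,Y'_t)+1-e^{-\lambda t}.$$
Apart from the factor $e^{-\lambda t+\beta s_t}$, the drift of its first term has three parts.

- Since $\mathcal D^{|u|}U\le-\lambda$, the process $e^{-\lambda t}U$ contributes at most $-\lambda-2I|u|\underline\theta U_w+\beta A_tU-2\beta I\,\mathbf e\cdot\nabla U$.
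- The process $e^{\beta s_t}$ contributes $-\beta A_tU$.
- Their covariation contributes $2\iota\beta I|u|U_w+2\beta I\,\mathbf e\cdot\nabla U$.

The sum is at most $-\lambda$, because $U_w\ge0$ and $\beta\le\underline\theta$. As $e^{\beta s_t}\ge1$, $\Phi$ is a nonnegative local supermartingale on $[0,\sigma)$.

To justify Itô's formula here, apply it first to mollifications $U^\eta$. They converge to $U$ locally in $C^1$. Because the second-order coefficients do not depend on the state, $\lambda+\mathcal D^uU^\eta\le o(1)(1+|u|)$ on compact sets. Localize so that the state stays in a compact set and $\int u^2dt$ is bounded, and let $\eta\to0$.

If $\sigma<\infty$, then either $Y'_\sigma=Y_\sigma$ or $W_\sigma\in\{0,1\}$. In both cases, $U(W_\sigma,Y'_\sigma)=U(W_\sigma,Y_\sigma)$. Fatou's lemma and (2.3) give
$$e^{\beta s}U(w,y+s\mathbf e)\ge1-\mathbf E\big[e^{-\lambda\sigma}\psi(W_\sigma,Y_\sigma)\big]\ge1-\mathbf Ee^{-\lambda\tau_0}.$$
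Maximize over strategies. $\square$

**Theorem 6.2.** *Under Assumption B, $\kappa$ is bounded below by a positive constant, and all the conclusions of Theorem 5.3 hold, in each of the following cases.*

(i) *$\Lambda(a)<\underline\theta$. This includes any number of factors that are uncorrelated with the stock.*

(ii) *The leverage effect holds, and (6.1) holds with $\mathbf e=a$, some bounded continuous $\alpha$, and some $\beta\in[0,\underline\theta)$.*

(iii) *The leverage effect holds, and $d=1$.*

*Proof.* In case (i), Theorem 4.1(i) gives $\kappa\ge\underline\theta-\Lambda(a)$. In case (ii), Lemma 6.1 gives $q(y+sa)\ge e^{-\beta s}q(y)$ for $s\ge0$, so $\kappa\ge\underline\theta-\beta$. Case (iii) is case (ii) with $\alpha=-b'$ and $\beta=0$. $\square$

### 6.2. A Fast and a Slow Factor

In BHY, the volatility is $f(Y,Z)$, with scalar factors
$$dY_t=\frac1\epsilon(m-Y_t)\,dt+\nu\sqrt{\frac2\epsilon}\,dB^Y_t,\qquad dZ_t=\delta g(Z_t)\,dt+\sqrt\delta\,h(Z_t)\,dB^Z_t. \tag{6.2}$$
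The Brownian motions $B^Y$ and $B^Z$ have correlations $\rho_{12}$ and $\rho_{13}$ with $B^{(1)}$. Here, $a=(\rho_{12}\nu\sqrt{2/\epsilon},\ \rho_{13}\sqrt\delta\,h)$, and (5.3) is the feedback formula of BHY. If $h>0$, the change of variable $\int dz/h(z)$ reduces the model to one with $h\equiv1$.

**Corollary 6.3.** *In (6.2), let $h\equiv1$ and let Assumption B hold. Let $\varrho>0$ be the least eigenvalue of the correlation matrix of $(B^{(1)},B^Y,B^Z)$. Suppose that $\rho_{12}=0$ or that the leverage effect holds, and that*
$$\beta:=|\rho_{13}|\sqrt\delta\,\big(1+\epsilon\delta\|g'\|_\infty\big)\sqrt{\frac{2\big(\|\theta_z\|^2_\infty+\delta\|g'\|^2_\infty\big)}{\lambda\varrho}}<\underline\theta. \tag{6.3}$$
*Then all the conclusions of Theorem 5.3 hold.*

*Proof.* The last square root in (6.3) bounds $\Lambda((0,1))$. If $\rho_{12}=0$, then $\Lambda(a)\le\beta$, and Theorem 6.2(i) applies. Otherwise, take $\alpha=1/\epsilon$. Then
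$$Db\,a+\alpha a=\big(0,\ \alpha(1+\epsilon\delta g')\rho_{13}\sqrt\delta\big),$$
so (6.1) holds, and Theorem 6.2(ii) applies. $\square$

The leverage effect holds if $\rho_{12}f_y\le0$ and $\rho_{13}f_z\le0$. Condition (6.3) is automatic when $\rho_{13}=0$. Otherwise, it holds for all small $\delta$, uniformly in $\epsilon\le1$.

We end by showing that a hypothesis such as the leverage effect is needed, even as $\epsilon\to0$.

**Theorem 6.4.** *Fix $r,\mu,\lambda,m$, $\nu>0$, $\epsilon_0>0$, and $\rho_{12}$ with $0<|\rho_{12}|<1$. There is a smooth function $f$ of $y$ alone, bounded above and away from zero and with $\rho_{12}f'\ge0$, such that the conclusions of Theorem 5.2 hold in (6.2) for every $\epsilon\le\epsilon_0$ and every slow factor. In particular, for each such $\epsilon$, some initial states admit no optimal strategy.*

*Proof.* The slow factor does not affect wealth, so we discard it and keep the filtration. Put $\rho=|\rho_{12}|$, and replace $Y$ by $\operatorname{sgn}(\rho_{12})(Y-m)/L$. After a rotation of $(B^{(2)},\dots,B^{(n)})$,
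$$dY_t=-ks^{-2}Y_t\,dt+s^{-1}\big(\rho\,dB^{(1)}_t+\sqrt{1-\rho^2}\,dB^{(2)}_t\big),\qquad s=\frac L\nu\sqrt{\frac\epsilon2},\quad k=\frac{L^2}{2\nu^2}.$$
Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,-\frac12]$ and $0$ on $[0,\infty)$. Define $f$ by $\theta=1+A\chi$, with $A>0$. Assumption B holds, and $\underline\theta=1$, so $c_0$ does not depend on $A$, $k$ or $s$.

We will find $A$ and $s_0$ such that $\kappa<0$ on a set of positive measure whenever $k\le1$ and $s\le s_0$. A sufficiently small $L$ then serves for all $\epsilon\le\epsilon_0$.

Lemma 6.1, with $\mathbf e=-a$, $\alpha=ks^{-2}$ and $\beta=0$, shows that $U$ and $q$ are nonincreasing in $y$. Suppose that $\kappa\ge0$ almost everywhere. Since $a=\rho/s$, we then have, with $q_*=q(4)$,
$$q_*\le q(y)\le\varphi(y):=q_*e^{s(4-y)/\rho},\qquad0\le y\le4.$$
On this interval, $\theta\varphi+a\varphi'=0$. We apply Lemma 5.1 with $y_0=2$, $\ell=1$, and
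$$\eta=\frac{2s}\rho,\qquad\beta=\frac{c_0q_*s^2}{21},\qquad w_1=c_1s,\qquad c_1=\frac{\rho c_0}{84}.$$
For small $s$, we have $\eta r\le c_0/3$ and, on $[1,3]$,
$$\varphi\le2q_*,\qquad\big|(\lambda-r)\varphi-\mathcal L\varphi\big|\le\frac{4\varphi}{s\rho},\qquad\big|\mathcal L(y-2)^2\big|\le\frac7{s^2}.$$
These bounds give (5.2). Also, $(1-\eta)\varphi(2)=(1-\eta)e^\eta q_*<q(2)$. Hence, $U(w_1,y_1)\ge(1-\eta)q_*w_1$ for some $y_1\in[1,3]$. By concavity in $w$ and monotonicity in $y$,
$$U(w,y)\ge(1-\eta)q_*w\qquad\text{for }0\le w\le w_1,\ y\le1. \tag{6.4}$$

Now start from $(w_1/2,0)$ and hold the exposure $u\equiv c_1$. Let $\sigma$ be the smaller of $s^2$ and the exit time from $(0,w_1)\times(-1,1)$. By (6.4) and (2.3),
$$(1-\eta)q_*\,\mathbf EW_\sigma\le\mathbf E\,U(W_\sigma,Y_\sigma)\le U(w_1/2,0)\le e^{2\eta}q_*w_1/2.$$
For small $s$, this implies
$$\mathbf EW_\sigma-w_1/2\le2\eta w_1=4c_1s^2/\rho. \tag{6.5}$$

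The rescaled process $(W_{s^2t}/w_1,\ Y_{s^2t})$ starts from $(\frac12,0)$ and has unit variance rates and correlation $\rho<1$. Until it leaves $(0,1)\times(-1,1)$, both of its drifts are bounded by $1$, provided $s$ is small in terms of $A$. Without the drifts, it has a positive expected occupation time of $\{y<-\frac12\}$ before leaving and before time $1$. Girsanov's theorem and the Cauchy-Schwarz inequality therefore give
$$\mathbf E\int_0^\sigma\chi(Y_t)\,dt\ge c_2s^2,$$
in which $c_2>0$ depends only on $\rho$. From the wealth equation,
$$\mathbf EW_\sigma-w_1/2\ge(c_1c_2A-r)s^2.$$
Choose $A$ with $c_1c_2A>r+4c_1/\rho$, and then choose $s_0$ small enough for all the estimates above. The last display contradicts (6.5). Thus, $\kappa<0$ on a set of positive measure, and Theorem 5.2 applies. $\square$
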